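\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{What Marital Stability Identifies:\\ Smooth Marriage Markets With Committed Couples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine what marital stability reveals about intrahousehold consumption when some couples need mutual consent to divorce and consent can be bought. In a large market where budgets depend smoothly on richly varying observed characteristics, one cross-section identifies individual consumption up to the price gradient of a single function of private-good prices and public consumption. Preferences may be arbitrarily heterogeneous. If all couples are committed, have smooth preferences and interior bundles, and gain strictly from marriage, then every small smooth change of this function is undetectable. For strictly stable markets of committed couples we find the rate at which the sample bounds converge, up to logarithms. With one private good, commitment squares the required sample size. Finally, when counterfactual prices are drawn from a density and public consumption is positive, the usual stability-index procedure almost surely reports point identification only on data that reject the model.
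\end{abstract}

\section{Introduction}

Household surveys record what a couple buys, but welfare depends on what each spouse receives. Since \citet{becker1973}, economists have looked to the marriage market for the missing information: a spouse who receives too little can do better with someone else. \citet{cddv2017} turned this idea into linear revealed preference inequalities, which need one observation per household and no common structure on preferences. The method has since been extended to scale economies, children and match quality \citep{cdsv2020,fs2023,browning2024}.

\citet{fs2021} extend it to \emph{committed} couples, who can divorce only by mutual consent. They prove that nothing is learned about such couples unless the prices of private goods vary across potential matches. They see no theoretical route to the converse and turn to simulations. There, price variation of one percent gives almost point identification, provided that spouses can pay each other for consent. This leaves the central question open. What does stability identify when prices do vary, and how much data does it take? We know of no earlier answer, even for markets without commitment.

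This paper answers the question for \emph{regular} markets. In these markets the budget of a potential pair is a smooth function of observed characteristics, and prices and public consumption vary freely across couples. We allow transfers between ex-spouses and prove four theorems.

First, in a large regular market, the private bundle of almost every husband is
\[
s_i=s^*(\theta_i)+\nabla_p\varphi(p_i,Q_i).
\]
Here $s^*$ is an explicit function of the couple's observed characteristics $\theta_i$, and $\varphi$ is one unknown function of private-good prices and public consumption, common to the whole market (Theorem \ref{thm:id}). Differences between couples with the same $(p,Q)$ are therefore point identified. If a committed couple has a non-committed counterpart with the same $(p,Q)$, the money value of its right to veto divorce is point identified as well.

Second, the function $\varphi$ cannot be recovered where couples gain strictly from marriage, if preferences are smooth and bundles are interior. Every small smooth change in $\varphi$ there gives another stable allocation, subject to a homogeneity restriction at non-committed couples (Theorem \ref{thm:nonid}). This holds for any number of couples and any pattern of bounded price variation, regular or not. When all couples are committed and gain strictly, the two theorems describe exactly which weighted averages of individual consumption are point identified. The average consumption of wives is not among them.

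Third, we sample $n$ couples from a regular market. Let $D$ be the number of characteristics, with public goods counted twice. If the market is strictly stable and all couples are committed, the average ambiguity about differences between comparable couples is of order $n^{-1/(2D)}$, up to logarithms. With one private good and no commitment it is of order $n^{-1/D}$ (Theorem \ref{thm:rate}).

Fourth, we show how much tighter bounds can appear in practice. Applications first lower counterfactual incomes until the data pass the test, and then compute bounds on the adjusted data. Suppose counterfactual prices are drawn from a density and public consumption is positive. Then, almost surely, each pair whose income is partly lowered collapses to a point the bounds on the difference between its two households. On data that pass the test, no couple's bounds collapse (Theorem \ref{thm:spurious}).

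Several of the ideas have precedents. Identification of a sharing rule up to an additive term goes back to \citet{chiappori1992}. The device of moving a function of prices from one spouse to the other is taken from \citet{ce2009}. Those papers observe the whole demand function of a household with fixed preferences, whereas we observe each household once. Differentiating the conditions for equilibrium is standard in hedonic and matching models \citep{rosen1974,cmp2016}; see \citet{gkw2019} for matching with imperfectly transferable utility. Our difficulty is that the unknown allocation need not be continuous, or even a function of observables. The main technical step derives the needed regularity from the inequalities themselves. The study of revealed preference as data become dense follows \citet{mascolell1978} and \citet{cel2021}. That misspecified inequality models can look precise is known from \citet{pt2011} and \citet{ak2024}; Theorem \ref{thm:spurious} gives an exact form of this effect for stability indices.

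Two limits of the analysis should be kept in mind. Theorems \ref{thm:id} and \ref{thm:rate} do not cover price shocks that are idiosyncratic to each pair. For the model without transfers we prove only a negative result, for data that would also be stable without commitment (Proposition \ref{prop:nt}).

Section \ref{sec:model} sets out the model. Section \ref{sec:id} studies identification, and Section \ref{sec:finite} studies finite samples. Section \ref{sec:concl} concludes. The Appendix contains the proofs.

\section{Stable Marriage with Committed Couples}\label{sec:model}

\subsection{Preliminaries}

We use the model of \citet{fs2021}, with leisure included as in their application. The set of couples may be infinite.

\paragraph{Households.}
Couple $i$ buys private goods $q_i\in\R^k_+$, $k\ge1$, and public goods $Q_i\in\R^K_+$. The husband's private bundle $s_i$ is unobserved and satisfies $0\le s_i\le q_i$. The wife receives $q_i-s_i$. We call $s=(s_i)$ an \emph{allocation}. The set of committed couples is $\gV$.

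Singles are non-committed households with a known allocation: $s_i=q_i$ for a man and $s_i=0$ for a woman. Living alone is a match with an empty, non-committed household $\emptyset$, which consumes nothing.

\paragraph{Prices and Incomes.}
The pair $(i,j)$ consists of the man of household $i$ and the woman of household $j$. It faces observed prices $p_{ij}$ for private goods and $P_{ij}$ for public goods, and has full income $Y_{ij}>0$. We write $p_i=p_{ii}$. A pair that joins a married person to a single or to $\emptyset$ is an \emph{exit option} of that person's couple.

Each person also consumes leisure. It is observed, and we measure it in money at a wage that does not depend on the partner. Let $y_{ij}$ be $Y_{ij}$ less the current leisure of the pair's members. Observed households exhaust their budgets. Throughout, prices lie in a fixed compact set of strictly positive vectors, and $q_i,Q_i$ are bounded.

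\paragraph{Preferences.}
Each person has a continuous, monotone and concave utility function over own private goods, own leisure and public goods. These functions need have nothing in common.

\subsection{Core}

A finite coalition is \emph{permissible} if it contains both members of each committed couple or neither. It \emph{blocks} if its members can rematch, with transfers between ex-spouses in the coalition, so that all are weakly better off and one is strictly better off. The outcome is \emph{stable} if no permissible coalition blocks. An allocation is \emph{rationalizable} if it is stable for some utilities.

Let $\vee$ be the componentwise maximum, and put
\[
a_{ij}=p_{ij}\cdot(s_i+q_j-s_j)+P_{ij}\cdot(Q_i\vee Q_j)-y_{ij}.
\]
This is the extra income that the pair would need to give both members at least their current bundles.\footnote{It is the largest value of the edge weight of \citet{fs2021} over nonnegative Lindahl prices.}

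\begin{defn}
A \textbf{solution} is an allocation $s$ together with numbers $z_i$, equal to zero outside $\gV$, such that for every pair
\begin{equation}\label{eq:S}
S_{ij}:=a_{ij}-z_i+z_j\ge0 .
\end{equation}
\end{defn}

\begin{prop}[\citealp{fs2021}]\label{prop:char}
An allocation is rationalizable if and only if it is part of a solution.
\end{prop}

This is their path monotonicity condition in linear form. The Appendix gives a short proof that covers infinite markets.

Condition \eqref{eq:S} is the condition for stability under unilateral divorce if, upon divorce, wife $i$ must pay her husband $z_i$. We call $z_i$ the \emph{price of consent}. It measures what the veto is worth to the husband, or to the wife if it is negative. We call
\[
\rho_i=p_i\cdot s_i-z_i
\]
the husband's \emph{net share}. In a non-committed couple it equals his private spending.

\section{Identification}\label{sec:id}

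\subsection{Set-up}

\paragraph{Regular Markets.}
We describe couple $i$ by an observed vector $\theta_i=(p_i,Q_i,\tau_i)$. Here $\tau_i\in\R^\ell$, $\ell\ge1$, lists further characteristics, such as earnings or places of origin.

\begin{defn}\label{def:reg}
The market is \textbf{regular} if all $\theta_i$ lie in a bounded open box $\Theta\subset\R^{k+K+\ell}$ and, for all couples $i$ and $j$,
\[
p_{ij}=\mathbf p(\theta_i,\theta_j),\quad P_{ij}=\mathbf P(\theta_i,\theta_j),\quad y_{ij}=\mathbf y(\theta_i,\theta_j),\quad q_i=\mathbf q(\theta_i).
\]
These functions are $C^3$ up to the boundary and satisfy $\mathbf p(\theta,\theta)=p$ and $\mathbf y(\theta,\theta)=p\cdot\mathbf q(\theta)+\mathbf P(\theta,\theta)\cdot Q$ for all $\theta=(p,Q,\tau)\in\Theta$. A regular market is \textbf{large} if every $\theta\in\Theta$ belongs to at least one couple.
\end{defn}

The definition restricts observables only. Couples with the same $\theta$ may differ in their preferences and in their commitment status.

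\paragraph{Marginal Contributions.}
Change the husband's characteristics while holding the wife and the couple's purchases fixed. The couple's budget is relaxed at the rate
\[
\beta(\theta)=\nabla_\theta\big[\mathbf y(\theta,\theta')-\mathbf p(\theta,\theta')\cdot\mathbf q(\theta')-\mathbf P(\theta,\theta')\cdot Q'\big]\Big|_{\theta'=\theta},
\]
where $\theta'=(p',Q',\tau')$. Write $\beta=(\beta_p,\beta_Q,\beta_\tau)$ and define
\begin{align*}
\rho^*(p,Q,\tau)&=\operatorname*{avg}_{\tau'}\int_0^1\beta_\tau\big(p,Q,\tau'+t(\tau-\tau')\big)\cdot(\tau-\tau')\,dt,\\
s^*&=\nabla_p\rho^*-\beta_p,\qquad z^*=p\cdot s^*-\rho^* .
\end{align*}
The average is uniform over the range of $\tau'$. All three functions are computed from the data.

\subsection{What Stability Identifies}

\begin{thm}\label{thm:id}
Let the market be regular and large, with any set of committed couples, and let $(s,z)$ be a solution. Then $\nabla_\tau\rho^*=\beta_\tau$, and there is a Lipschitz function $\varphi(p,Q)$ such that
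\[
\rho_i=\rho^*(\theta_i)+\varphi(p_i,Q_i)\quad\text{for every couple } i.
\]
Moreover, for every $Q$ and almost every $p$, each couple with $(p_i,Q_i)=(p,Q)$ satisfies
\[
s_i=s^*(\theta_i)+\nabla_p\varphi(p,Q).
\]
\end{thm}

To see why, suppose that $\rho$ and $s$ were smooth functions of $\theta$. The slack $S_{ij}$ is nonnegative and vanishes at $\theta_i=\theta_j$. Holding $Q$ fixed, its first-order condition reads
\[
d\rho=s\cdot dp+\beta_p\cdot dp+\beta_\tau\cdot d\tau .
\]
In the directions where prices are constant, the unknown $s$ drops out, and integration gives $\rho$ up to $\varphi$. The price directions then give $s$, as in Shephard's lemma. No such equation holds in the direction of $Q$, because $Q_i\vee Q_j$ has a kink. The proof reaches the same conclusion with no assumption on $\rho$ or $s$.

\begin{cor}\label{cor:contrast}
In the setting of Theorem \ref{thm:id}, for almost every $(p,Q)$, any two couples $i,j$ with prices $p$ and public consumption $Q$ satisfy
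\[
s_i-s_j=s^*(\theta_i)-s^*(\theta_j)\quad\text{and}\quad z_i-z_j=z^*(\theta_i)-z^*(\theta_j).
\]
In particular, if $j$ is not committed, the price of consent $z_i$ is point identified.
\end{cor}

The corollary follows by subtraction, since $z_i=p_i\cdot s_i-\rho_i$. Thus one cross-section can show whether commitment binds, whom it protects and by how much.

\subsection{What Stability Does Not Identify}

We now drop regularity and ask whether $\varphi$ can be pinned down. Let $Z$ be a compact box of vectors $(p,Q)$ whose two factors contain all $p_{ij}$ and all $Q_i$.

\begin{defn}\label{def:smooth}
A stable outcome is \textbf{smooth} if, for some $\kappa>0$, the following holds for every married person. Each private good and leisure are at least $\kappa$ away from their bounds. Within distance $\kappa$ of the current bundle, utility is $C^2$, with first derivatives in $[\kappa,1/\kappa]$ and Hessian norm at most $1/\kappa$.

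A relatively open set $O\subseteq Z$ has \textbf{strict gains from marriage} if, for some $\gamma>0$, the outcome stays stable when income is raised by $\gamma$ in all exit options of all couples with $(p_i,Q_i)\in O$.
\end{defn}

\begin{thm}\label{thm:nonid}
In any market, let $s$ be the allocation of a smooth stable outcome, and let $O$ have strict gains from marriage. There is $\eta>0$, depending only on $\kappa$, $\gamma$ and $Z$, with the following property. Suppose that $\varphi\in C^2(Z)$ has support in $O$, that $\|\varphi\|_{C^2}\le\eta$, and that $\varphi=p\cdot\nabla_p\varphi$ at $(p_i,Q_i)$ for every non-committed couple $i$. Then the allocation that gives each husband $s_i+\nabla_p\varphi(p_i,Q_i)$ is rationalizable.
\end{thm}

The reason is substitution. A person who faces new prices can keep the same utility for less than the cost of the old bundle. So whenever a pair brings price variation, its inequality is slack. The slack is at least quadratic in the price change, while the effect of the curvature of $\varphi$ is at most quadratic.

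The function $\varphi=\chi(Q)p_h$, for a good $h$, meets the condition at non-committed couples. Suppose, then, that all couples with $Q_i$ in some open set gain strictly from marriage. The bounds on each such couple's allocation have a positive width that no number of other couples can remove.

\begin{cor}\label{cor:func}
Let the market be regular and large, with all couples committed. Suppose the data come from a smooth stable outcome with strict gains from marriage on all of $Z$. Let $\theta$ have a density and let $\psi:\Theta\to\R^k$ be bounded and measurable. Then $\mathbb E[\psi(\theta)\cdot s]$ is the same for all rationalizable allocations if and only if
\[
\mathbb E[\psi(\theta)\cdot\nabla_p\varphi(p,Q)]=0\quad\text{for all }\varphi\in C^2(Z).
\]
For $k=1$, this condition is $\mathbb E[\psi\mid p,Q]=0$.
\end{cor}

\paragraph{Example.}
The hypotheses above are compatible. Let $k=K=\ell=1$, $P_{ij}=1$ and $Q>1$, with no singles. A husband comes from a place where the private good costs $\pi^m=p+\tau$, and his wife from one where it costs $\pi^w=p-\tau$. A pair pays the average of its two home prices, and a person living alone pays his or her own. Incomes are additive, and the husband's earnings $y^m(\theta)$ are smooth.

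Suppose we observe $q=2(\bar q-p)$, where $\bar q$ exceeds the supremum of the home prices. Then $\beta=\nabla y^m-\frac q2\nabla\pi^m$, and $s^*$ equals $\tau$ plus a function of $(p,Q)$. Among comparable couples, therefore, $s_i-s_j=\tau_i-\tau_j$, whatever the husbands earn.

If all couples are committed, one solution is $s=\bar q-\pi^w$ and $z=\bar q\pi^m-p^2+Q/2-y^m$. Its slacks are
\[
S_{ij}=\tfrac12\big[(p_i-p_j)^2+(\tau_i-\tau_j)^2+|Q_i-Q_j|\big],\qquad S_{i\emptyset}=S_{\emptyset i}=\tau_i^2+Q_i/2 .
\]
If $y^m$ is such that $z=0$, this is also a solution without commitment.

Let each utility be leisure plus concave functions of the two goods. Give these functions slopes $p_i$ and $1/2$ at the current bundle, and second derivative $-1$ up to satiation. Substitution then saves a pair at most $S_{ij}$, and a person living alone at most $\tau_i^2/2+1/8$. With interior leisure, the outcome is stable and smooth, and has strict gains from marriage everywhere.

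\paragraph{Core without Transfers.}
\citet{fs2021} find no identifying power in their simulations when ex-spouses cannot pay each other. The following result proves this for data that pass the test of \citet{cddv2017}.

\begin{prop}\label{prop:nt}
In any market, suppose $(s,0)$ is a solution, and fix a private good. Every allocation that differs from $s$ only in this good, and only for committed couples, is stable without transfers for some utilities.
\end{prop}

\paragraph{Remarks.}
First, Theorem \ref{thm:id} contains a testable restriction of the Slutsky type: the matrix $\partial\beta_\tau/\partial\tau$ must be symmetric.

Second, the theorem shows which outside information is enough. If another survey gives the mean of $s$ conditional on $(p,Q)$, then almost every couple's allocation is point identified.

Third, consider the design of existing applications, with constant prices and additive incomes. There $S_{ij}=(\rho_i-y^m_i)-(\rho_j-y^m_j)$ whenever $Q_i=Q_j$, so $\rho_i=y^m_i+\varphi(Q_i)$. For a non-committed couple this describes private spending. For a committed couple it does not, because $z_i$ is unknown. The role of price variation is to separate $s_i$ from $z_i$.

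\section{Finite Samples}\label{sec:finite}

\subsection{Rate of Convergence}

\paragraph{Sampling.}
Consider a regular market with $n$ couples. Their characteristics are independent draws from a density on $\Theta$ that is bounded above and away from zero. Put
\[
D=k+\ell+2K,\qquad N=\big\lfloor (n/\log^2n)^{1/D}\big\rfloor .
\]
Cut the range of each price into $N$ equal parts, and the range of each public good into $N^2$ equal parts. This divides the couples into \emph{strata} with nearly the same $(p,Q)$. To set the unidentified term aside, we use the seminorm
\[
\|x\|_n=\min\Big\{\frac1n\sum_{i=1}^n|x_i-g_i| \;:\; g\text{ is constant on each stratum}\Big\}.
\]
Let $d_{ij}^2=|\theta_i-\theta_j|^2+|Q_i-Q_j|$. The market is \emph{strictly stable} if, for some $\gamma>0$ independent of $n$, the sample almost surely has a solution $(s^\circ,z^\circ)$ with three properties. Each spouse consumes at least $\gamma$ of each private good; $S_{ij}\ge\gamma d_{ij}^2$ for all couples $i,j$; and all exit options have slack at least $\gamma$. The Example is strictly stable.

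\begin{thm}\label{thm:rate}
Under this sampling scheme there are constants $c,C>0$ such that the following holds with probability tending to one.
\begin{itemize}
\item[(i)] Every solution satisfies
\[
\|\rho-\rho^*\|_n\le Cn^{-1/D}\log^2n,\qquad \|s-s^*\|_n\le Cn^{-1/(2D)}\log^2n .
\]
If $k=1$ and no couple is committed, then also $\|s-\rho^*/p\|_n\le Cn^{-1/D}\log^2n$.
\item[(ii)] If the market is strictly stable, some solution has both $\|\rho-\rho^\circ\|_n$ and $\|s-s^\circ\|_n$ at least $cn^{-1/D}$. If in addition all couples are committed, some solution has $\|s-s^\circ\|_n\ge cn^{-1/(2D)}$.
\end{itemize}
\end{thm}

Take one private good and a strictly stable market. Up to logarithms, the set of rationalizable allocations has diameter $n^{-1/D}$ in this seminorm if no couple is committed, and $n^{-1/(2D)}$ if all are. Without commitment, consumption is read from the level of the net share. With commitment, it must be read from the slope.

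\subsection{Stability Indices}

\paragraph{Estimation Procedure.}
Data usually violate \eqref{eq:S}, and applications proceed in two steps. Let $e$ range over the counterfactual pairs, including options of living alone. The first step chooses $s$, $z$ and indices $\lambda_e\in[0,1]$ to maximize $\sum_e\lambda_e$ subject to
\begin{equation}\label{eq:index}
S_e+(1-\lambda_e)Y_e\ge0\quad\text{for all } e.
\end{equation}
The second step fixes an optimal $\lambda$ and reports the range of each coordinate of $s_i$ subject to \eqref{eq:index}. We call $e$ \emph{penalized} if $0<\lambda_e<1$.

\begin{thm}\label{thm:spurious}
Consider a finite market in which every couple has $q_i\gg0$ and every nonempty household has $Q_i\neq0$. Let the counterfactual prices $(p_e,P_e)_e$ have a joint density, with all other data fixed. Fix any allocation $s^\circ$ with $0\ll s^\circ_i\ll q_i$ for all couples. With probability one, the following holds for every optimal $\lambda$.
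\begin{itemize}
\item[(i)] If the unadjusted data have a solution, every couple's reported intervals have positive width.
\item[(ii)] If $(i,j)$ is penalized, $s_i-s_j$ takes a single value in the second step.
\item[(iii)] If a chain of penalized pairs, taken in either direction, joins couple $i$ to a single or to $\emptyset$, then the bounds on $s_i$ collapse to a point. This point differs from $s_i^\circ$ in every coordinate.
\end{itemize}
\end{thm}

The theorem does not depend on the size of the price variation. It therefore offers an explanation for the jump, in the simulations of \citet{fs2021}, from no identification with constant prices to almost point identification with one percent variation. Those simulations add random counterfactual prices to fixed household data, and the indices with transfers are below one on average. In such a design the reported point is a function of the noise and the observed data, and its distribution is the same whatever the spouses' unobserved consumption may be. We have not rerun the simulations, and do not claim that this mechanism accounts for all of the reported tightening.

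\section{Conclusion}\label{sec:concl}

In a large regular market with transfers, stability identifies differences in allocation between couples with the same prices and public consumption, whether or not they are committed. Where comparable non-committed couples exist, it also identifies the price of consent. With smooth preferences, interior bundles and strict gains from marriage, it does not point identify levels. These results suggest that applications should report differences and prices of consent, take levels from outside information, and read narrow bounds on adjusted data with caution. A full description of the identified set without transfers remains open.

\appendix
\section{Proofs}

\subsection{Proofs of Propositions \ref{prop:char} and \ref{prop:nt}}

Given utilities, let $\underline a_{ij}$ be the least cost at which the pair $(i,j)$ can give its members their current utilities, minus $Y_{ij}$. By monotonicity, $\underline a_{ij}\le a_{ij}$.

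\begin{lemma}\label{lem:pot}
If the outcome is stable, there are numbers $z_i$, zero outside $\gV$, with $\underline a_{ij}\ge z_i-z_j$ for all pairs.
\end{lemma}

\begin{proof}
Merge all non-committed households into one vertex $0$. Draw an edge of weight $\underline a_{ij}$ for each pair. The persons on a simple cycle form a permissible coalition. If the cycle had negative weight, transfers within its committed couples could give each pair more than its least cost, and the coalition would block. So every closed walk has nonnegative weight.

Let $z_0=0$, and let $z_i$ be the infimum of the weights of walks from $i$ to $0$. It lies between $-\underline a_{\emptyset i}$ and $\underline a_{i\emptyset}$, and it satisfies $z_i\le\underline a_{ij}+z_j$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:char}]
\textbf{Necessity.} This follows from Lemma \ref{lem:pot}.

\textbf{Sufficiency.} Give a person with current bundle $\bar x$ the utility $\min_h(x_h-\bar x_h)$. A pair then needs a net transfer of at least $a_{ij}$ to make both members weakly better off, and more than $a_{ij}$ if one is to gain strictly. Transfers sum to zero, so a blocking coalition has $\sum a_{ij}<0$ over its pairs. In a permissible coalition, each committed couple that is present appears once on each side. Hence $\sum(z_i-z_j)=0$, which contradicts \eqref{eq:S}.
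\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nt}]
Let $\delta_i$ be the change in husband $i$'s consumption of good $h$, so that $\delta_i=0$ outside $\gV$. The new weights satisfy $a_{ij}\ge p_{ij,h}(\delta_i-\delta_j)$. Use the utilities of the previous proof at the new allocation. A coalition that blocks without transfers has $a_{ij}\le0$ for all of its pairs, strictly for one. Then $\sum(\delta_i-\delta_j)<0$. But this sum is zero for a permissible coalition.
\end{proof}

\subsection{The Main Estimate}

For couples $i$ and $j$, rewrite \eqref{eq:S} as
\begin{equation}\label{eq:Srho}
S_{ij}=\rho_i-\rho_j+(p_{ij}-p_i)\cdot s_i-(p_{ij}-p_j)\cdot s_j+c_{ij},
\end{equation}
where $c_{ij}=p_{ij}\cdot q_j+P_{ij}\cdot(Q_i\vee Q_j)-y_{ij}$ is observed.

In the rest of this subsection the market is regular. Constants $C$, and those implied by $O(\cdot)$, depend only on $\Theta$ and the functions in Definition \ref{def:reg}. The budget identity and Taylor's theorem give
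\begin{equation}\label{eq:c}
c_{ij}=-\beta(\theta_j)\cdot(\theta_i-\theta_j)+O\big(|\theta_i-\theta_j|^2+|Q_i-Q_j|\big).
\end{equation}
Since $s$ is bounded, $S_{ij}\ge0$ and $S_{ji}\ge0$ imply
\begin{equation}\label{eq:lip}
|\rho_i-\rho_j|\le C|\theta_i-\theta_j| .
\end{equation}

Fix $Q$. Write $x=(p,\tau)$, which ranges over a box $X$, and put $X_v=\{x\in X:x+v\in X\}$. Let $v_p$ denote the price part of a vector $v$, and let $b(x)=(\beta_p,\beta_\tau)(p,Q,\tau)$. Let $A(x)$ and $B(x)$ be the derivatives of $\mathbf p$ with respect to the $x$-coordinates of its first and second argument, evaluated on the diagonal. Then
\begin{equation}\label{eq:AB}
(A+B)v=v_p .
\end{equation}

\begin{lemma}\label{lem:main}
Let $(s,z)$ be a solution, $0<\eps<1$ and $\Lambda=\log(2/\eps)$. Let $i(\cdot)$ be a measurable map from $X$ to a finite set of couples, with $|x_{i(x)}-x|\le\eps$ and $|Q_{i(x)}-Q|\le\eps^2$. Put $\hat\rho(x)=\rho_{i(x)}$ and $\hat s(x)=s_{i(x)}$, and extend $\hat s$ by zero outside $X$. Let $\Delta_v\hat s=\hat s(\cdot+v)-\hat s$ and $\omega(R)=\sup_{|v|\le R}\|\Delta_v\hat s\|_{L^1}$. Then:
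\begin{itemize}
\item[(a)] $\omega(R)\le CR\Lambda$ for all $R\ge\eps$.
\item[(b)] If $v_p=0$, then
\[
\int_{X_v}\Big|\hat\rho(x+v)-\hat\rho(x)-\int_0^1b(x+tv)\cdot v\,dt\Big|\,dx\le C\eps\Lambda .
\]
\item[(c)] If $v=\sqrt\eps\,e_h$, where $e_h$ is the direction of the $h$-th price, then
\[
\int_{X_v}\Big|\frac{\hat\rho(x+v)-\hat\rho(x)}{\sqrt\eps}-\hat s_h(x)-b_h(x)\Big|\,dx\le C\sqrt\eps\,\Lambda .
\]
\end{itemize}
\end{lemma}

\begin{proof}
In Steps 1--3, let $\eps\le R\le1$.

\medskip\noindent
\textbf{Step 1: an inequality between points of $X$.}
Put $u(x)=x-x_{i(x)}$ and
\[
r(x)=\hat\rho(x)+\hat s(x)\cdot u_p(x)+b(x)\cdot u(x),
\]
so that $|r-\hat\rho|\le C\eps$. Take $x,x'\in X$ with $v=x-x'$ of length at most $4R$. Primes denote values at $x'$. In what follows $A$, $B$ and $b$ are evaluated at the midpoint of $x$ and $x'$.

For $i=i(x)$ and $j=i(x')$, put $w=x_i-x_j=v-u+u'$. Then $p_{ij}-p_i=-Bw+O(R^2)$ and $p_{ij}-p_j=Aw+O(R^2)$. By \eqref{eq:Srho} and \eqref{eq:c},
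\[
\hat\rho-\hat\rho'-\hat s\cdot Bw-\hat s'\cdot Aw-b\cdot w\ge-CR^2 .
\]
Substitute $r$ for $\hat\rho$ and use \eqref{eq:AB}. Up to $O(R^2)$, the terms in $u$ and $u'$ add up to $-(\hat s-\hat s')\cdot(Au+Bu')$. Therefore
\begin{equation}\label{eq:E}
E(x,x'):=r-r'-\hat s\cdot Bv-\hat s'\cdot Av-b\cdot v\ge-C\big(R^2+\eps|\hat s-\hat s'|\big).
\end{equation}

\medskip\noindent
\textbf{Step 2: the inequality is nearly an equality on average.}
Define
\[
T(x,x')=r-r'-\tfrac12(\hat s+\hat s')\cdot v_p-b\cdot v .
\]
Then
\[
E(x,x')-E(x',x)=2T(x,x'),\qquad E(x,x')+E(x',x)=(\hat s-\hat s')\cdot(A-B)v .
\]
If two numbers are both at least $-m$, their difference is at most their sum plus $2m$ in absolute value. So \eqref{eq:E} gives
\[
2|T(x,x')|\le(\hat s-\hat s')\cdot(A-B)v+C\big(R^2+\eps|\hat s-\hat s'|\big).
\]
Fix $v$, write $M=A-B$, and integrate over $x'\in X_v$. After a change of variable, the integral of the first term on the right is
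\[
\int_{X_v\cap X_{-v}}\hat s(x)\cdot\big[M(x-v/2)-M(x+v/2)\big]v\,dx+O(|v|^2)=O(|v|^2).
\]
Here we used that $\hat s$ is bounded, that $M$ is Lipschitz, and that the omitted sets have volume $O(|v|)$. Since $\omega(4R)\le4\omega(R)$, we obtain
\begin{equation}\label{eq:T}
\int_{X_v}|T(x+v,x)|\,dx\le C\big(R^2+\eps\,\omega(R)\big)\qquad\text{for }|v|\le4R .
\end{equation}

\medskip\noindent
\textbf{Step 3: cycles of length three.}
Let $|v|,|w|\le2R$. When $T$ is summed around a triangle, the values of $r$ cancel:
\begin{multline*}
T(x+w,x)+T(x+v,x+w)+T(x,x+v)\\
=-\tfrac12\big[\Delta_w\hat s(x)\cdot v_p-\Delta_v\hat s(x)\cdot w_p\big]+O(R^2).
\end{multline*}
The points $x$ for which some but not all of the three vertices lie in $X$ form a set of volume $O(R)$, and the bracket is $O(R)$ there. Hence \eqref{eq:T} gives
\[
\|\Delta_w\hat s\cdot v_p-\Delta_v\hat s\cdot w_p\|_{L^1}\le C\big(R^2+\eps\,\omega(R)\big).
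\]
Take $v=Re_h$ and $|w|\le R$. Apply this bound to $2w$ and to $w$, and subtract twice the second expression from the first. The terms in $\Delta_v\hat s$ cancel. Dividing by $R$ and summing over $h$, we get
\begin{equation}\label{eq:second}
\|\Delta_{2w}\hat s-2\Delta_w\hat s\|_{L^1}\le C\big(R+\eps\,\omega(R)/R\big).
\end{equation}

\medskip\noindent
\textbf{Step 4: proof of (a).}
We pass from second to first differences by the dyadic argument of \citet{marchaud1927}. Let $f(R)=\omega(R)/R$. By \eqref{eq:second}, for some $C_1\ge1$,
\[
f(R)\le f(2R)+C_1+C_1(\eps/R)f(R)\qquad(\eps\le R\le1).
\]
For $2C_1\eps\le R\le1$ this yields $f(R)\le(1+2C_1\eps/R)(f(2R)+C_1)$. Iterate along $R,2R,4R,\dots$ until the argument exceeds $1$, where $f\le C$. There are $O(\Lambda)$ steps, and the product of the factors is at most $e^2$. So $f(R)\le C\Lambda$ for all $R\ge2C_1\eps$. For $\eps\le R<2C_1\eps$, use that $\omega$ is nondecreasing.

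\medskip\noindent
\textbf{Step 5: proof of (b) and (c).}
For (b), split $v$ into $O(1/\eps)$ equal steps of length at most $\eps$. These stay in $X$, since $X$ is convex. The term $(\hat s+\hat s')\cdot v_p$ in $T$ vanishes. By \eqref{eq:T} with $R=\eps$ and by (a), each step contributes at most $C\eps^2\Lambda$. Replacing $r$ by $\hat\rho$ at the two ends costs $C\eps$.

For (c), divide \eqref{eq:T} by $R=\sqrt\eps$. Replacing $r$ by $\hat\rho$ costs $C\eps/R$. Replacing $\hat s(x+v)$ by $\hat s(x)$ costs $\omega(R)$. Evaluating $b$ at $x$ costs $CR$. By (a), all of these terms are $O(\sqrt\eps\,\Lambda)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:id}}

\begin{proof}
\textbf{Net shares.}
By \eqref{eq:lip}, $\rho_i=\rho(\theta_i)$ for a Lipschitz function $\rho$ on $\Theta$. Fix $Q$ and drop it from the notation. For each $\eps$, partition $X$ into finitely many boxes of diameter at most $\eps$, and choose in each box a couple with $Q_i=Q$. This defines a map $i(\cdot)$ as in Lemma \ref{lem:main}, with $|\hat\rho-\rho|\le C\eps$.

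Let $\eps\to0$ in part (b). By continuity, $\rho(x+v)-\rho(x)=\int_0^1b(x+tv)\cdot v\,dt$ whenever $v_p=0$ and $x\in X_v$. Thus $\nabla_\tau\rho=\beta_\tau$. Averaging over the starting point gives $\rho=\rho^*+\varphi$, where $\varphi(p,Q)=\operatorname{avg}_{\tau'}\rho(p,Q,\tau')$ is Lipschitz.

\medskip\noindent
\textbf{Bundles.}
Put $\bar s=\nabla_p\rho-\beta_p=s^*+\nabla_p\varphi$, which exists almost everywhere on $X$. By part (c) and dominated convergence, $\hat s\to\bar s$ in $L^1(X)$. Along a subsequence the convergence holds almost everywhere.

Almost every $p$ is both a point of differentiability of $\varphi(\cdot,Q)$ and a Lebesgue point of its gradient. Let $i$ be any couple with such a price vector and with $Q_i=Q$. Put $v=x-x_i$, and evaluate $A$, $B$ and $b$ at $x_i$. Pass to the limit in $S_{ij}\ge0$ and $S_{ji}\ge0$ with $j=i(x)$. For almost every $x$,
\begin{align*}
\rho(x_i)-\rho(x)+s_i\cdot Bv+\bar s(x)\cdot Av+b\cdot v&\ge-C|v|^2,\\
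\rho(x)-\rho(x_i)-\bar s(x)\cdot Bv-s_i\cdot Av-b\cdot v&\ge-C|v|^2 .
\end{align*}
Also $\rho(x)-\rho(x_i)=\bar s(x_i)\cdot(A+B)v+b\cdot v+o(|v|)$.

Let $\delta=s_i-\bar s(x_i)$. It follows that the linear forms $v\mapsto\delta\cdot Bv$ and $v\mapsto-\delta\cdot Av$ are bounded below, almost everywhere, by
\[
-o(|v|)-C|v|\,|\bar s(x_i+v)-\bar s(x_i)| .
\]
Since $x_i$ is a Lebesgue point of $\bar s$, the negative part of each form has average $o(R)$ on the ball of radius $R$. A linear form with this property is zero. By \eqref{eq:AB}, $\delta\cdot v_p=0$ for all $v$, so $\delta=0$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:nonid} and Corollary \ref{cor:func}}

\begin{lemma}\label{lem:slack}
In a smooth stable outcome there is $c>0$, depending only on $\kappa$ and $Z$, such that for all couples $i,j$,
\[
a_{ij}-\underline a_{ij}\ge c\big(|p_{ij}-p_i|^2+|p_{ij}-p_j|^2+|Q_i-Q_j|\big).
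\]
\end{lemma}

\begin{proof}
Let $\mu\in[\kappa,1/\kappa]$ be husband $i$'s marginal utility of leisure. Couple $i$ does not block by itself, so his marginal utilities of the private goods are $\mu p_i$.

Put $v=p_{ij}-p_i$ and $w=Q_i\vee Q_j-Q_i\ge0$. Let the pair buy $Q_i\vee Q_j$. For $0<t\le1$, change the man's private bundle by $-tv$ and his leisure by
\[
t\big(p_i\cdot v+|v|^2/2-\kappa^2|w|/2\big).
\]
At prices $p_{ij}$ this saves $t(|v|^2+\kappa^2|w|)/2$. His public consumption is at least $Q_i+tw$. So for small $t$, his utility exceeds its current level by at least
\[
t\mu\big(|v|^2-\kappa^2|w|\big)/2+t\kappa|w|-Ct^2\big(|v|^2+|w|^2\big)\ \ge\ (t\kappa/2-C't^2)\big(|v|^2+|w|\big).
\]
This is nonnegative for a $t>0$ that depends only on $\kappa$ and $Z$. Treat wife $j$ in the same way, and add the two savings.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonid}]
Apply Lemma \ref{lem:pot} to the market with the raised incomes. This gives a solution $(s,z)$ of the original market with two properties. The exit options of couples in $O$ have slack at least $\gamma$, and $S_{ij}\ge a_{ij}-\underline a_{ij}$ for all couples $i,j$.

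For each couple, add $\delta_i=\nabla_p\varphi(p_i,Q_i)$ to $s_i$, and add $p_i\cdot\delta_i-\varphi(p_i,Q_i)$ to $z_i$. The second change is zero outside $\gV$, and $\rho_i$ rises by $\varphi(p_i,Q_i)$. By \eqref{eq:Srho}, $S_{ij}$ changes by
\[
\big[\varphi(p_i,Q_i)+\delta_i\cdot(p_{ij}-p_i)\big]-\big[\varphi(p_j,Q_j)+\delta_j\cdot(p_{ij}-p_j)\big].
\]
The brackets are the first-order Taylor approximations of $\varphi(p_{ij},Q_i)$ and $\varphi(p_{ij},Q_j)$. So the change is at most
\[
C\eta\big(|p_{ij}-p_i|^2+|p_{ij}-p_j|^2+|Q_i-Q_j|\big)
\]
in absolute value. For small $\eta$, Lemma \ref{lem:slack} keeps $S_{ij}\ge0$.

The slack of an exit option changes by at most $C\eta$, and does not change if the couple is outside $O$. Pairs with no married member are unaffected. Finally, $|\delta_i|\le\kappa$ for small $\eta$, so all bundles stay nonnegative. We have a solution, and Proposition \ref{prop:char} applies.
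\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:func}]
By Theorem \ref{thm:id}, a rationalizable allocation is almost everywhere a measurable function of $\theta$. Two such allocations differ by $\nabla_p\varphi$ for a Lipschitz $\varphi$. By mollification, $\nabla_p\varphi$ is a bounded almost everywhere limit of price gradients of smooth functions. So the condition is sufficient.

It is necessary by Theorem \ref{thm:nonid}, applied to a small multiple of any $\varphi\in C^2(Z)$. For $k=1$, every smooth function of $(p,Q)$ has the form $\partial_p\varphi$, which gives the last claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

\begin{proof}
Constants may now depend on the density and on $\gamma$. Refine the strata by cutting the range of each coordinate of $\tau$ into $N$ equal parts. This gives $N^D$ \emph{cells}, each with an expected count of order $nN^{-D}\ge\log^2n$. By Chernoff's bound, with probability tending to one, all counts lie between $cnN^{-D}$ and $CnN^{-D}$. We work on this event.

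\medskip\noindent
\textbf{Upper bounds.}
A \emph{layer} is the set of cells that share a range of $Q$. There are $N^{2K}$ layers. Fix one, and a value $Q$ in its range. Each of its cells projects to a box in $X$. Split this box into parts of equal volume, one for each couple in the cell. This defines a map $i(\cdot)$ as in Lemma \ref{lem:main}, with $\eps=C/N$.

Let $F(p)=\operatorname{avg}_\tau\hat\rho(p,\tau)$. Integrating part (b) of the lemma over $v$ gives
\begin{equation}\label{eq:F}
\|\hat\rho-\rho^*-F\|_{L^1(X)}\le C\eps\Lambda .
\end{equation}
Let $G_h(p)=[F(p+\sqrt\eps\,e_h)-F(p)]/\sqrt\eps$ where this is defined. Let $G_h=0$ on the remaining strip, which has volume $O(\sqrt\eps)$. Insert \eqref{eq:F} into part (c). Since $\rho^*$ is $C^2$,
\begin{equation}\label{eq:G}
\|\hat s-s^*-G\|_{L^1(X)}\le C\sqrt\eps\,\Lambda .
\end{equation}

Let $\bar G$ be obtained by averaging $G$ over the price range of each stratum. Then
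\[
\|G-\bar G\|_{L^1(X)}\le C\sup_{|v|\le\eps}\int_{X_v}|G(p+v_p)-G(p)|\,dx\le C\sqrt\eps\,\Lambda,
\]
by \eqref{eq:G} and part (a). In the same way, \eqref{eq:F} and \eqref{eq:lip} give $\|F-\bar F\|_{L^1(X)}\le C\eps\Lambda$. So \eqref{eq:F} and \eqref{eq:G} hold with functions that are constant on strata. Evaluating $\rho^*$ and $s^*$ at $\theta_{i(x)}$ adds an error $O(\eps)$.

Each couple in the layer occupies a volume of at least $cN^{2K}/n$ in $X$. Summing over the layers gives
\[
\|\rho-\rho^*\|_n\le C\eps\Lambda,\qquad\|s-s^*\|_n\le C\sqrt\eps\,\Lambda .
\]
Since $D\ge2$, these imply the stated bounds.

If $k=1$ and $z=0$, then $s_i-\rho^*(\theta_i)/p_i=(\rho_i-\rho^*(\theta_i))/p_i$. Here $\bar F$ is bounded, because $\rho_i=p_is_i$ is. As $1/p$ varies by $O(\eps)$ within a stratum, the last claim of (i) follows.

\medskip\noindent
\textbf{Lower bounds.}
Let $t_i\in(0,1)$ be the first coordinate of $\tau_i$, rescaled to the unit interval. Call couple $i$ \emph{low} if $t_i\le1/4$ and \emph{high} if $t_i\ge3/4$. Low and high couples are at distance at least some constant $\sigma>0$. The \emph{cost} of a chain of couples is the sum of $d_{ij}^2$ over its steps, as in the first-passage model of \citet{hn1997}. We first show that every chain from a low to a high couple is costly.

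For $\mu>0$, integration gives $\mathbb E[e^{-\mu d_{ij}^2}\mid\theta_i]\le C_2\mu^{-D/2}$. Choose
\[
\mu=(eC_2n)^{2/D},\qquad L=\tfrac12\sigma\mu^{-1/2},
\]
so that $L$ is a constant multiple of $n^{-1/D}$. By Markov's inequality, the expected number of chains of distinct couples with $m$ steps and cost at most $L$ is at most
\[
n^{m+1}e^{\mu L}(C_2\mu^{-D/2})^m=ne^{\mu L-m}.
\]
By the Cauchy--Schwarz inequality, such a chain from low to high has $m\ge\sigma^2/L=2\sigma\sqrt\mu$ steps. The probability that one exists is therefore at most $2n\exp(-3\sigma\sqrt\mu/2)$, which tends to zero. Assume that none exists.

Let $\chi_i$ be the least cost of a chain from a low couple to $i$, divided by $L$ and truncated at $1$. Then $\chi_i=0$ for low couples, $\chi_i=1$ for high couples, and $L|\chi_i-\chi_j|\le d_{ij}^2$. Writing $p^1$ for the first price, let
\[
\phi(p)=Lp^1\qquad\text{or}\qquad\phi(p)=L\sin(p^1/\sqrt L).
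\]
In both cases $|\phi|\le CL$, and the first two derivatives of $\phi$ are bounded uniformly in $n$.

Add $\eta\chi_i\nabla\phi(p_i)$ to $s_i^\circ$, and add $\eta\chi_i\phi(p_i)$ to $\rho_i^\circ$. The first choice of $\phi$ leaves $z^\circ$ unchanged, so it is admissible for any $\gV$. The second is admissible when all couples are committed. By \eqref{eq:Srho} and Taylor's theorem, $S_{ij}$ changes by
\[
\eta\,\phi(p_{ij})(\chi_i-\chi_j)+O\big(\eta|p_{ij}-p_i|^2+\eta|p_{ij}-p_j|^2\big)=O(\eta\,d_{ij}^2).
\]
Bundles and the slacks of exit options change by $O(\eta)$. By strict stability we obtain a solution for some $\eta>0$ independent of $n$.

In every stratum, the low and the high couples each make up at least a fixed fraction of the members, and the change is zero for the low ones. Match low with high couples inside each stratum. The triangle inequality shows that the seminorm of the change is at least $c$ times the average, over strata, of its smallest size among high couples.

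For $\phi=Lp^1$, this smallest size is at least $cL$, for both $\rho$ and $s$. For the sine, the change in $s_i$ has size $\eta\sqrt L\,|\cos(p^1_i/\sqrt L)|$. Strata have width $O(1/N)=o(\sqrt L)$, and $L\to0$. So this size is at least $\eta\sqrt L/2$ throughout a fixed fraction of the strata. This proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:spurious}}

\begin{proof}
\textbf{Part (i).}
Let $m=\sup_{s,z}\min_eS_e$, where $s$ ranges over allocations and $z$ vanishes outside $\gV$. It is finite, because $S_{i\emptyset}+S_{\emptyset i}$ does not involve $z$, and it is continuous in prices. Adding $t>0$ to every component of every $P_e$ raises $m$ strictly, because each pair has $Q_i\vee Q_j\ne0$. By Fubini's theorem, $m\ne0$ almost surely.

If the data have a solution, then $m\ge0$, and hence $m>0$. Some solution then satisfies all counterfactual inequalities strictly. Each coordinate of each couple's $s_i$ can therefore be moved in at least one direction.

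\medskip\noindent
\textbf{Part (ii).}
The optimal solutions of the first step form a nonempty polyhedron. Take a point in its relative interior. A constraint that binds at this point binds at every optimal solution. Let $\mathcal N$ be the set of pairs with $0<\lambda_e<1$ at this point. It contains every pair that is penalized at any optimal solution, and \eqref{eq:index} binds on $\mathcal N$ by optimality.

Let $\mathcal T$ be the set of the other pairs at which \eqref{eq:index} binds. Let $\mathcal B$ be the set of coordinates of $s$ that are at a bound. These three sets, together with a record of which bounds on $\lambda$ and $s$ are attained, have finitely many possible configurations. We fix one.

For a change $(\delta,\zeta)$ in $(s,z)$ and a pair $e=(i,j)$, put
\[
g_e(\delta,\zeta)=p_e\cdot(\delta_i-\delta_j)-\zeta_i+\zeta_j .
\]
Here $\delta$ vanishes at singles and at $\emptyset$, and $\zeta$ vanishes outside $\gV$. Let $\mathcal L$ be the space of changes with $g_e=0$ on $\mathcal T$ and $\delta=0$ on $\mathcal B$. Any two optimal solutions differ in $(s,z)$ by an element of $\mathcal L$.

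Conversely, a small move along any element of $\mathcal L$ is feasible in both directions, if $\lambda_e$ changes by $g_e/Y_e$ for $e\in\mathcal N$. Optimality therefore requires
\begin{equation}\label{eq:opt}
\sum_{e=(i,j)\in\mathcal N}\frac{p_e\cdot(\delta_i-\delta_j)-\zeta_i+\zeta_j}{Y_e}=0\qquad\text{for all }(\delta,\zeta)\in\mathcal L .
\end{equation}

For the fixed configuration, $\mathcal L$ depends only on $(p_e)_{e\in\mathcal T}$. Condition on these prices. Suppose some element of $\mathcal L$ has $\delta_i\ne\delta_j$ for a pair in $\mathcal N$. Then \eqref{eq:opt} is a nontrivial affine equation in $(p_e)_{e\in\mathcal N}$, and it holds with probability zero.

So, almost surely, $s_i-s_j$ is constant over all optimal solutions for each $(i,j)\in\mathcal N$. Every feasible point of the second step is an optimal solution of the first. This proves (ii).

\medskip\noindent
\textbf{Part (iii).}
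Following the chain, we get $\delta_i=0$ on $\mathcal L$, so $s_i$ takes a single value. Fix a good $h$. The linear form $\delta_{i,h}$ vanishes on $\mathcal L$. Hence it equals $\sum_{e\in\mathcal T}\nu_eg_e$ plus a combination of the coordinates in $\mathcal B$. For the fixed configuration, the coefficients can be chosen to depend only on the private prices. Condition on those prices.

If all $\nu_e$ are zero, then $(i,h)\in\mathcal B$. The reported value is then at a bound, and differs from $s^\circ_{i,h}$. Otherwise the binding constraints show that the reported value is a constant minus
\[
\sum_{e=(j,j')\in\mathcal T}\nu_e\,P_e\cdot(Q_j\vee Q_{j'}).
\]
This is a nonconstant affine function of the public prices, so it equals $s^\circ_{i,h}$ with probability zero.
\end{proof}

\end{document}
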